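# Fairness to Unseen Groups: The Sample Complexity of Distributional Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Crossing several sensitive attributes can produce more groups than a data set has records. Existing guarantees for learning a classifier that is fair on all unions of these groups need a sample size linear in the number of groups. We show that this is avoidable, and we determine what is needed instead. Consider $k$ groups, mixtures of a class of VC dimension $d$, and a fixed small accuracy. Demographic parity on all $2^k$ unions of groups can be learned from $\Theta(d+\sqrt{dk})$ observations when the group proportions are known, and from $\Theta(d+d^{1/3}k^{2/3})$ when they are not. Such a sample may miss almost every group. We also find the sharp dependence on the accuracy. These results follow from a direct, oracle-efficient solution of risk minimization under a distributional stability constraint, for a general law of demographic shifts. When the operator associated with this law has bounded eigenfunctions, we identify the minimax rate from its spectrum, up to a factor $(\log n)^{1/4}$.

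## 1 Introduction

Parity across sexes and across races does not imply parity across their intersections. Kearns et al. [2] therefore ask for parity on a rich family of subgroups, each weighted by its mass. If the population is divided into $k$ cells and every union of cells is protected, their bound is $\tilde O((d+k)/\varepsilon^2)$ observations. Since $k$ is exponential in the number of attributes, data scarcity is a central obstacle to intersectional fairness [5]. The usual response is to protect fewer subgroups [2, 6].

Taturyan, Laclau and Clémençon [1] view fairness as stability of the prediction rate under changes of demographic composition. They propose to minimize the risk subject to a bound on the mean squared deviation of this rate over random compositions. For a binary attribute, they solve a surrogate problem over finitely many reweighted predictors. They leave open a direct solution with end-to-end guarantees.

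We give such a solution for a general sensitive attribute, and show that it overcomes the linear dependence on $k$. The stability constraint is a quadratic form, so it can be controlled through *pairs* of observations long before any group rate can be estimated.

**Contributions.** We introduce a cross-fitted procedure that accesses the class only through weighted empirical risk minimization (ERM) (Section 3). It solves the problem of [1] for the true risk, against all mixtures of the class, and without bounded weights (Theorem 1). We then identify the minimax rate from the spectrum of the perturbation law (Theorem 2). Our main result (Theorem 3) gives the sample complexity of intersectional parity up to universal constants:

| Group proportions | Sample complexity |
|---|---|
| known | $\dfrac d{\varepsilon^2}+\dfrac{\sqrt{dk}}{\varepsilon^2}+\min\Big\{\dfrac k{\varepsilon^2},\dfrac d{\varepsilon^4}\Big\}$ |
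| unknown | $\dfrac d{\varepsilon^2}+\dfrac{d^{1/3}k^{2/3}}{\varepsilon^{4/3}}+\min\Big\{\dfrac k{\varepsilon^2},\dfrac d{\varepsilon^4}\Big\}$ |

The lower bounds hold for every learner, proper or not, once $d\gtrsim\log(1/\varepsilon)$. Proofs are in the Supplementary Material.

**Related works.** Standard analyses of fair learning rest on uniform convergence of the constraints [2, 3, 4]. Fairness under reweighting and demographic shift is studied in [7, 8]. For multi-group *accuracy* on all unions of $k$ cells, $\Omega(k/\varepsilon^2)$ observations are necessary [9], so parity turns out to be polynomially cheaper.

The closest works concern *auditing* one fixed classifier. Lum et al. [11] correct the bias of empirical between-group variances. Monteiro Paes et al. [10] test a CVaR notion of fairness with order $\sqrt k$ observations. The high-confidence tests of Diakonikolas et al. [12] already exhibit the middle terms of our table, with the logarithm of the inverse error probability in place of $d$. A union bound turns these tests into a learner that enumerates a finite class and competes with its exactly fair members. That argument gives neither an oracle-efficient method nor the usual benchmark of mixtures, for which our table shows that a further term is necessary.

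Several tools are borrowed:

- Removing bias by sample splitting is classical for instrumental variables [15], where a $\sqrt k$ threshold also appears [16]. See [17] for related kernel statistics.
- The flattening weights and the heavy–light prior come from Diakonikolas and Kane [13], and the random-sign prior from Paninski [14].
- The term $d/\varepsilon^4$ reflects the convex aggregation rate [18].
- The iteration count is the usual one for nonconvex Frank–Wolfe [19].

**Notation.** We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and a subscript indicates dependence on a parameter. Suprema are assumed measurable.

## 2 Learning under a stability constraint

### 2.1 Background and preliminaries

Let $Z=(X,G,Y)\sim\mathcal D$, and let $\mu$ be the law of the sensitive attribute $G\in\mathcal G$. Norms and inner products of functions of $G$ refer to $\mu$. For a function $f$ of $Z$, put $\theta_f(g)=\mathbb E[f\mid G=g]$.

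Let $\mathcal H\subset\{0,1\}^{\mathcal X}$ have VC dimension at most $d$ and contain both constants. Let $\overline{\mathcal H}$ be its convex hull. Predictors see only $X$. The risk is $R(h)=\mathbb E\,\ell(h(X),Y)$, where $\ell$ takes values in $[0,1]$ and is convex and $1$-Lipschitz in its first argument. In Theorem 3 and in all lower bounds, $Y$ is binary and $\ell(u,y)=|u-y|$, so that $R$ is the error of a randomized classifier. A *weighted ERM oracle* minimizes $\sum_i c_ih(x_i)$ over $\mathcal H$, for given real $c_i$.

**Definition 1 (Subgroup unfairness [2]).** For $\mathcal G=[k]$,
$$\mathcal U(h)=\max_{A\subset[k]}\ \mathbb P(G\in A)\,\big|\mathbb E[h\mid G\in A]-\mathbb Eh\big|=\tfrac12\|\theta_h-\mathbb Eh\|_1 .$$

Thus $\mathcal U(h)=0$ is demographic parity.

**Definition 2 (Stability functional [1]).** A composition $\pi$ with density $w_\pi=d\pi/d\mu$ gives the prediction rate $\Phi(h;\pi)=\langle w_\pi,\theta_h\rangle$. For a law $\Pi$ on compositions and a target $t$,
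$$\mathcal C_\Pi(h;t)=\mathbb E_{\pi\sim\Pi}(\Phi(h;\pi)-t)^2 .$$

### 2.2 The stability operator

With $K(g,g')=\mathbb E_\Pi[w_\pi(g)w_\pi(g')]$, we have $\mathcal C_\Pi(h;t)=\langle\theta_{h-t},K\theta_{h-t}\rangle$. More generally, let $K$ be any compact positive semidefinite operator on $L^2(\mu)$, identified with its kernel when it has one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues and $e_j$ the corresponding orthonormal eigenfunctions. Both sequences are padded with zeros if the rank is finite. Set
$$Q(f,f')=\langle\theta_f,K\theta_{f'}\rangle,\qquad S(f)=Q(f,f)^{1/2}.$$

Fix a closed interval $\mathcal T\subset[0,1]$ of admissible targets, and let $\mathcal F=\{h-t:h\in\overline{\mathcal H},\,t\in\mathcal T\}$. We study
$$\mathrm{OPT}(\delta)=\inf\{R(h):\ h\in\overline{\mathcal H},\ t\in\mathcal T,\ S(h-t)^2\le\delta\}.$$
When $\mathcal T$ is a single point, this is the problem posed in [1].

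**Definition 3.** A pair $(\hat h,\hat t)$ is a *$(\rho,r)$-solution* if $R(\hat h)\le\mathrm{OPT}(\delta)+\rho$ and $S(\hat h-\hat t)\le\sqrt\delta+r$.

For $\delta>0$, mixing a $(\rho,r)$-solution with the constant $\hat t$, with weight $r/(\sqrt\delta+r)$ on the constant, gives an exactly feasible predictor. Its excess risk is at most $\rho+r/\sqrt\delta$.

**Remark 1 (Other criteria).** Replacing $w_\pi$ by $w_\pi-\mathbb E_\Pi w_\pi$ gives $S(h)^2=\mathrm{Var}_\Pi\,\Phi(h;\pi)$, the fairness part of $\mathcal C_\Pi$. In that case $K\mathbf 1=0$. Equal opportunity is obtained by taking $(G,Y)$ as the attribute, with compositions supported on $\{Y=1\}$.

## 3 Methodology: cross-fitted variance control

### 3.1 Failure of the empirical constraint

For constrained ERM, the linear dependence on $k$ is real.

**Example 1.** Let $\mu$ be uniform on an even number $k$ of groups. Let $X_1$ equal $+1$ on half of the groups and $-1$ on the others, and let $X_2$ be an independent fair sign. Suppose $\mathbb E[2Y-1\mid X]=(2X_1+X_2)/3$. Consider the mixtures $2h-1=a_1x_1+a_2x_2+b$ with $|a_1|+|a_2|+|b|\le1$. Then
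$$R(h)=\tfrac12-\tfrac16(2a_1+a_2),\qquad\mathcal U(h)=|a_1|/4 .$$
The best fair risk is $1/3$. A mixture with unfairness and excess risk at most $0.01$ has $|a_1|\le0.04$, $a_2\ge0.86$ and $R(h)>0.32$.

Let $n\to\infty$ with $n/k\to0$. Almost all observations are alone in their group, so the empirical unfairness converges in probability, uniformly, to $\max(|a_1|,|a_2|)/4$. The unfair mixture $a_1=a_2=1/2$ then beats every acceptable mixture in both empirical risk and empirical unfairness. No choice of threshold or penalty can repair this.

### 3.2 The procedure

Take two independent samples $(Z_i)_{i\le n}$ and $(Z_j')_{j\le n}$. For a square-integrable kernel $K$, define
$$\hat Q(f,f')=\frac1{2n^2}\sum_{i,j}K(G_i,G_j')\big[f(Z_i)f'(Z_j')+f'(Z_i)f(Z_j')\big].$$
For $\mathcal C_\Pi$, this replaces the square of one estimate of $\Phi-t$ by the product of two independent estimates. The form $\hat Q$ is unbiased but indefinite. We will only need stationary points, because it is uniformly close to the semidefinite form $Q$.

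Let $\hat R$ be the empirical risk on the first sample for the smoothed loss $\ell_n(u,y)=\min_{v\in[0,1]}\{\ell(v,y)+\frac n2(u-v)^2\}$.

**Algorithm 1.** *Input:* the two samples, $K$, $\delta$ and a slack $r>0$.

1. Put $\Lambda=r^2+n^{-2}\sum_{i,j}|K(G_i,G_j')|$.
2. For each $u\in\{1/n,2/n,\dots,1\}$, consider on $\overline{\mathcal H}\times\mathcal T$ the function
$$\Psi_u(h,t)=\tfrac12\hat Q(h-t,h-t)+n\Lambda(\hat R(h)-u)_+^2 .$$
Run Frank–Wolfe with step $r^2/(8n^2\Lambda)$ until the iterate $x$ satisfies $\max_{x'}\langle\nabla\Psi_u(x),x-x'\rangle\le r^2$. Call the result $(h_u,t_u)$, and put $f_u=h_u-t_u$.
3. Among the $u$ with $\hat Q(f_u,f_u)\le(\sqrt\delta+5r)^2$, return the pair with the smallest $\hat R(h_u)$. If there is none, return a constant predictor.

Each iteration makes one oracle call.

**Proposition 1.** *Suppose that $\sup_{\overline{\mathcal H}}|\hat R-R|\le\rho$ and*
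$$|\hat Q(f,f')-Q(f,f')|\le r\,(S(f)+S(f'))+r^2\qquad\text{for all }f,f'\in\mathcal F.\tag{1}$$
*Then Algorithm 1 returns a $(2\rho+3/\sqrt n,\,8r)$-solution. Moreover, whenever $r^2\ge\|K\|_{\rm HS}/n$, the expected number of oracle calls is $O(n^6)$.*

## 4 Convergence rates

Throughout this section, $n\ge d$.

### 4.1 General perturbation laws

**Theorem 1 (End-to-end guarantee).** *Suppose that one of the following holds:*

*(a) the kernel is pointwise nonnegative and $r^2\ge C\big(\|K\mathbf 1\|_2\sqrt{d/n}+\sqrt d\,\|K\|_{\rm HS}/n\big)$;*

*(b) $r^2\ge C(d\lambda_1+\operatorname{tr}K)/n$.*

*Then, with probability at least $0.95$, Algorithm 1 returns a $(C\sqrt{d/n},\,8r)$-solution for every $\delta\ge0$.*

The kernel of $\mathcal C_\Pi$ is always nonnegative. With $\pi,\pi'$ drawn independently from $\Pi$,
$$K\mathbf 1=\mathbb E\,w_\pi,\qquad\|K\|_{\rm HS}^2=\mathbb E\langle w_\pi,w_{\pi'}\rangle^2,\qquad\operatorname{tr}K=1+\mathbb E\,\chi^2(\pi\|\mu).$$
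If the weights are bounded by $W$, as in [1], part (b) allows $r=C\sqrt{dW/n}$. Part (a) depends only on the average composition and on the overlap of two independent compositions. It can be informative even when $\chi^2(\pi\|\mu)\gg n$ for every $\pi$.

### 4.2 The minimax rate

Put $m=\lceil\sqrt{dn}\rceil$, $J=\lceil n^2/d\rceil$ and
$$r_\star^2=\frac1n\Big(d\lambda_1+\sum_{j\le m}\lambda_j+\Big(d\sum_{j\le J}\lambda_j^2\Big)^{1/2}\Big).$$

**Theorem 2 (Spectral characterization).** *Suppose that $K\ne0$ and $|e_j|\le\kappa$ for all $j$.*

1. *Run Algorithm 1 with the kernel $\sum_{j\le J}\lambda_je_j\otimes e_j$ and $r=C_\kappa r_\star(\log2n)^{1/4}$. With probability at least $0.95$, it returns a $(C\sqrt{d/n},\,9r)$-solution for $K$, for every $\delta\ge0$.*
2. *Suppose also that $K\mathbf 1=0$ and $d\ge C\log2n$. There is a class of VC dimension at most $d$ with the following property. No learner using $n$ observations returns a $(c_\kappa,c_\kappa r_\star)$-solution at $\delta=0$ with probability $0.9$ under every $\mathcal D$ with marginal $\mu$. The learner may output any measurable predictor.*

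Doubling $n$ changes $r_\star$ by a bounded factor, so the two parts match up to $(\log 2n)^{1/4}$.

**Example 2.** Let $G$ be a uniform angle and $0<a<1$. Let the deployment population concentrate around a uniformly random angle $g_0$, with density proportional to $|\sin((g-g_0)/2)|^{a/2-1}$. For the variance criterion, the $e_j$ are trigonometric and $\lambda_j\asymp j^{-a}$. Up to constants depending on $a$,
$$r_\star^2\asymp\frac dn+\frac{(dn)^{(1-a)/2}}n+\Big(\frac d{n^2}\Big)^a .$$
For polylogarithmic $d$, the exponent of $1/n$ is $\min\{2a,(1+a)/2\}$, with a transition at $a=1/3$. The trace bound (b), applied to the best truncation of $K$, gives only the exponent $a$.

### 4.3 Intersectional groups

Let $\mathcal G=[k]$, and let $\pi$ be the point mass at a group drawn from $\mu$. Then $K$ is the identity, $K\mathbf 1=\mathbf 1$, and $\|K\|_{\rm HS}^2=\operatorname{tr}K\le k$. We apply Theorem 1(b) if $k\le d/\varepsilon^2$, and Theorem 1(a) otherwise.

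**Corollary 1 (Every tolerance).** *Let $\mu$ be known, $\varepsilon\le1$ and*
$$n\ge C\Big(\frac{d+\sqrt{dk}}{\varepsilon^2}+\min\Big\{\frac k{\varepsilon^2},\frac d{\varepsilon^4}\Big\}\Big).$$
*With probability at least $0.95$, Algorithm 1 with $r=\varepsilon/8$ returns an $(\varepsilon,\varepsilon)$-solution for every $\delta\ge0$. By Cauchy–Schwarz, all compositions $\pi$ then satisfy*
$$|\Phi(\hat h;\pi)-\hat t|\le(\sqrt\delta+\varepsilon)\sqrt{1+\chi^2(\pi\|\mu)} .$$

The whole trade-off between risk and between-group variance is thus learnable at this sample size, with no assumption on $\mathcal D$.

For subgroup unfairness, say that a learner *succeeds* if, under every $\mathcal D$ and with probability at least $0.9$,
$$\mathcal U(\hat h)\le\varepsilon\qquad\text{and}\qquad R(\hat h)\le\inf\{R(h):h\in\overline{\mathcal H},\ \mathcal U(h)=0\}+\varepsilon .$$
Let $n_{\rm unknown}$ be the least sample size at which every class of VC dimension at most $d$ has a successful learner. Define $n_{\rm known}$ in the same way for learners that are given $\mu$.

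**Theorem 3 (Sample complexity of intersectional parity).** *For $k\ge2$, $\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$,*
$$n_{\rm known}\asymp\frac d{\varepsilon^2}+\frac{\sqrt{dk}}{\varepsilon^2}+\min\Big\{\frac k{\varepsilon^2},\frac d{\varepsilon^4}\Big\},\qquad n_{\rm unknown}\asymp\frac d{\varepsilon^2}+\frac{d^{1/3}k^{2/3}}{\varepsilon^{4/3}}+\min\Big\{\frac k{\varepsilon^2},\frac d{\varepsilon^4}\Big\}.$$
*The upper bounds hold for all $d\ge1$. For $k\le d/\varepsilon^2$, both quantities are of order $(d+k)/\varepsilon^2$. For larger $k$, both are attained by Algorithm 1. The lower bounds persist if the excess risk is only required to be a small universal constant.*

**Remark 2 (On the benchmark).** For unknown $\mu$, no polynomial saving is possible against all mixtures with $\mathcal U\le0.01$. Let $X=2Y-1$ be a fair sign, and let the two conditional laws of $G$ be at total variation distance $\tau$. The predictor $2h-1=ax+b$ has risk $(1-a)/2$ and unfairness $|a|\tau/4$. A learner with slack $0.01$ in both criteria must output $a\ge0.98$ if $\tau\le0.04$, and $a\le0.8$ if $\tau\ge0.1$. Distinguishing these cases takes $\Omega(k/\log k)$ observations [20].

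## 5 Conclusion and perspectives

A classifier can be made fair on every union of groups from a sample in which most groups never appear. Cross-fitting the stability functional achieves this at the optimal sample size.

The guarantees have limits. They weight subgroups by their mass, and the largest gap over single groups takes $\Omega(k)$ observations even to audit [10]. The confidence level is constant, and we have not optimized the number of oracle calls. It remains open to remove the logarithm and the condition on eigenfunctions in Theorem 2, and to find an analogue for individual fairness.

## Organization of the Supplementary Material

- Appendix A analyzes the algorithm.
- Appendix B proves the deviation inequality (1) and the upper bounds.
- Appendix C proves the lower bounds.

## A Proof of Proposition 1

**Oracle calls.** On $[0,1]$, the Moreau envelope $\ell_n$ is convex, $1$-Lipschitz, $[0,1]$-valued and within $1/(2n)$ of $\ell$. Its derivative is $n$-Lipschitz. Also, $|\hat Q(f,f')|\le\Lambda\|f\|_\infty\|f'\|_\infty$. Along a segment of $\overline{\mathcal H}\times\mathcal T$ parametrized by $[0,1]$, the derivative of $\Psi_u$ is therefore Lipschitz with constant
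$$4\Lambda+2n(n+1)\Lambda\le8n^2\Lambda .$$
Each step taken before stopping decreases $\Psi_u$ by at least $r^4/(16n^2\Lambda)$. The range of $\Psi_u$ has length at most $2n\Lambda$. The $n$ runs thus make $O(n^4\Lambda^2/r^4)$ calls. Finally, $\mathbb E\Lambda^2\le(r^2+\|K\|_{\rm HS})^2\le4n^2r^4$.

**Stationary points.** Let $(h^*,t^*)$ be feasible, and put $f^*=h^*-t^*$. Choose a grid point $u$ with $\hat R(h^*)\le u\le\hat R(h^*)+1/n$. The penalty in $\Psi_u$ is convex and vanishes at $h^*$, so the stopping rule gives
$$\hat Q(f_u,f_u)-\hat Q(f_u,f^*)+n\Lambda(\hat R(h_u)-u)_+^2\le r^2 .$$
The penalty is then at most $3\Lambda$, whence $\hat R(h_u)\le\hat R(h^*)+3/\sqrt n$.

Write $a=S(f_u)$ and $b=S(f^*)$. Drop the penalty, and use (1) and $Q(f_u,f^*)\le ab$. This gives $a^2\le(a+r)(b+3r)$. Since $a^2/(a+r)\ge a-r$, we get $a\le b+4r\le\sqrt\delta+4r$.

**Selection.** By (1),
$$(S(f)-r)^2-2r^2\le\hat Q(f,f)\le(S(f)+r)^2 .$$
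The right inequality shows that this $f_u$ passes the test in step 3. Hence $R(\hat h)\le R(h^*)+2\rho+3/\sqrt n$. The left inequality shows that every $f$ passing the test has $S(f)\le\sqrt\delta+8r$. Taking the infimum over feasible pairs finishes the proof. ∎

## B Proofs of the upper bounds

### B.1 Auxiliary lemmas

Write $P$ for expectation under $\mathcal D$, and $P_n,P_n'$ for the two empirical measures. Let $\xi_i,\xi_j'$ be independent standard Gaussians. For a class $\mathcal A$ of functions, put $\mathfrak G(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}|\sum_{i\le n}\xi_ia(Z_i)|$. We use four known results.

- **(T1) Symmetrization and contraction [21].** We have $\mathbb E\sup_a|(P_n-P)a|\le C\mathfrak G(\mathcal A)/n$. Composing the values $a(Z_i)$ with $L$-Lipschitz maps that vanish at $0$ multiplies $\mathfrak G$ by at most $CL$.
- **(T2) Dudley's integral with Haussler's bound [21, 22].** Let $W_f$ be a centered Gaussian process, linear in $f$, with $\mathbb EW_f^2\le\int f^2d\nu$ for a finite measure $\nu$ of mass $|\nu|$. Then $\mathbb E\sup_{\mathcal F}|W_f|\le C\sqrt{d|\nu|}$. Linearity reduces this to the supremum over $\mathcal H$.
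- **(T3) Majorizing measures [23].** A bounded set $A\subset\mathbb R^n$ has subsets $A_l$ with $|A_l|\le2^{2^l}$ and $\sup_a\sum_{l\ge0}2^{l/2}|a-a^{(l)}|\le C\,\mathbb E\sup_a|\langle\xi,a\rangle|$. Here $a^{(l)}$ is a point of $A_l$ nearest to $a$, and $|\cdot|$ is the Euclidean norm.
- **(T4) Matrix Chernoff [24, Theorem 5.1.1].** For i.i.d. vectors $\varphi_i$ of norm at most $L$ in dimension $J$, we have $\mathbb E\|\sum_i\varphi_i\otimes\varphi_i\|_{\rm op}\le2n\|\mathbb E\,\varphi_1\otimes\varphi_1\|_{\rm op}+L^2\log J$.

The first lemma needs only second moments of the weights. Its truncation step is in the spirit of [25].

**Lemma 1 (Reweighted VC classes).** *If $Pa^2\le\sigma^2$ for all $a\in\mathcal A$, then*
$$\mathfrak G(\{af:a\in\mathcal A,\,f\in\mathcal F\})\le C\big(\mathfrak G(\mathcal A)+\sigma\sqrt{dn}\big).$$

*Proof.* First fix points $z_1,\dots,z_n$ and a bounded set $A\subset\mathbb R^n$. Consider the random seminorm $T(a)=\sup_{\mathcal F}|\sum_i\xi_ia_if(z_i)|$. It has mean at most $C\sqrt d\,|a|$ by (T2), and it is $|a|$-Lipschitz in $\xi$. Let $l_0=\lceil\log_2d\rceil$. For $l\ge l_0$ and $u\ge1$, Gaussian concentration gives
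$$\mathbb P\big(T(a)>Cu2^{l/2}|a|\big)\le\exp(-4u^22^l).$$
Apply this at level $l_0$ to the vectors $a^{(l_0)}$, and at each level $l>l_0$ to the vectors $a^{(l)}-a^{(l-1)}$. There are at most $2^{2^{l+1}}$ vectors at level $l$, so the total failure probability is at most $Ce^{-2u^2}$. Summing along the chain, integrating in $u$ and using (T3), we obtain
$$\mathbb E\sup_AT(a)\le C\Big(\mathbb E\sup_A|\langle\xi,a\rangle|+\sqrt d\,\sup_A|a|\Big).\tag{2}$$

Now put $\tau=\sigma\sqrt{n/d}$. Write $a=a^\flat+a^\sharp$, where $a^\flat$ is $a$ clipped to $[-\tau,\tau]$. By (T1),
$$d\,\mathbb E\sup_a\sum_ia^\flat(Z_i)^2\le dn\sigma^2+Cd\tau\,\mathfrak G(\mathcal A)\le C\big(\sigma\sqrt{dn}+\mathfrak G(\mathcal A)\big)^2 .$$
Together with (2), applied conditionally on the sample, and contraction, this bounds the contribution of $a^\flat$.

For the remainder, use $|f|\le1$ and $P|a^\sharp|\le\sigma^2/\tau$. Multiplying $|\xi_i|$ by an independent sign gives a standard Gaussian. Hence symmetrization by signs, followed by contraction, yields
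$$\mathbb E\sup_a\sum_i|\xi_i|\,|a^\sharp(Z_i)|\le n\sigma^2/\tau+C\mathfrak G(\mathcal A)=\sigma\sqrt{dn}+C\mathfrak G(\mathcal A).\qquad∎$$

Let $\varphi(Z)$ be a Hilbert-valued random vector with second-moment operator $\Gamma$. Lemma 1, applied to $\{\langle v,\varphi\rangle:\|v\|\le1\}$, gives
$$\mathbb E\sup_{\mathcal F}\Big\|\sum_i\xi_if(Z_i)\varphi(Z_i)\Big\|\le C\sqrt{n(\operatorname{tr}\Gamma+d\|\Gamma\|_{\rm op})}.\tag{3}$$

**Lemma 2 (Second-order term).** *For a symmetric kernel $K\in L^2(\mu\otimes\mu)$, let*
$$M(K)=\sup_{f,f'\in\mathcal F}\big|(P_n-P)\otimes(P_n'-P)\,[K\cdot f\otimes f']\big| .$$
*Then $\mathbb EM(K)\le4\|K\|_{L^1}$ and $\mathbb EM(K)\le C(\sqrt d\,\|K\|_{\rm HS}+d\|K\|_{\rm op})/n$.*

*Proof.* The first bound follows by expanding the product. For the second, symmetrize in each sample in turn:
$$\mathbb EM(K)\le\frac C{n^2}\,\mathbb E\sup_{f,f'}\Big|\sum_i\xi_if(Z_i)a_{f'}(G_i)\Big|,\qquad a_{f'}=\sum_j\xi_j'f'(Z_j')K(\cdot,G_j').$$
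Condition on the primed variables and apply Lemma 1 to $\mathcal A=\{a_{f'}\}$. The vector $K(\cdot,G')$ has second-moment operator $K^2$. By (3), the radius $\sigma$ of $\mathcal A$ satisfies
$$\mathbb E\sigma\le C\sqrt n\,\big(\|K\|_{\rm HS}+\sqrt d\,\|K\|_{\rm op}\big).$$
Next put $b_j=\sum_i\xi_iK(G_i,G_j')$. Conditioning on everything except $\xi'$ and using (T2), we get
$$\mathbb E\,\mathfrak G(\mathcal A)=\mathbb E\sup_{f'}\Big|\sum_j\xi_j'b_jf'(Z_j')\Big|\le C\sqrt d\,\mathbb E|b|\le C\sqrt d\,n\|K\|_{\rm HS}.$$
Inserting both estimates into Lemma 1 proves the claim. ∎

### B.2 Proofs of Theorem 1 and Theorem 2, part 1

By (T1) and (T2), $\mathbb E\sup_{\overline{\mathcal H}}|\hat R-R|\le C\sqrt{d/n}$. In view of Proposition 1, it remains to establish (1).

Let $L_K(f,f')=(P_n-P)[f\cdot K\theta_{f'}]$, and define $L_K'$ in the same way with $P_n'$. Then
$$\big|P_n\otimes P_n'[K\cdot f\otimes f']-Q(f,f')\big|\le|L_K(f,f')|+|L_K'(f',f)|+M(K).$$
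The form $\hat Q$ is the symmetrization of the first term on the left. In each case below we prove $|L_K(f,f')|\le\Delta_1S(f')+\Delta_2$ for all $f,f'$, with
$$\mathbb E\Delta_1\le cr,\qquad\mathbb E\Delta_2\le cr^2,\qquad\mathbb EM(K)\le cr^2 .$$
Here $c$ is as small as desired when the constant in the definition of $r$ is large. Markov's inequality then gives (1) and the risk bound with probability $0.95$.

**Theorem 1(a).** Put $\bar w=K\mathbf 1$ and $\mathcal A=\{K\theta_f:f\in\mathcal F\}$. Since $|K\theta_f|\le\bar w$, this class has radius at most $\|\bar w\|_2$. By Cauchy–Schwarz,
$$(K\theta_f)(g)^2\le\bar w(g)\,\mathbb E[K(g,G)f(Z)^2].$$
Given the sample, (T2) therefore applies with a measure of mass $\sum_i\bar w(G_i)^2$. It yields $\mathfrak G(\mathcal A)\le C\sqrt{dn}\,\|\bar w\|_2$. By Lemma 1, we may take $\Delta_1=0$ and $\mathbb E\Delta_2\le C\|\bar w\|_2\sqrt{d/n}$.

To bound $M(K)$, let $\tau=\|\bar w\|_2\sqrt{n/d}$ and $A=\{\bar w\le\tau\}$. By Schur's test, $K\mathbf 1_{A\times A}$ has operator norm at most $\tau$. The rest of the kernel has $L^1$ norm at most $2\|\bar w\|_2^2/\tau$. The two bounds of Lemma 2 give
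$$\mathbb EM(K)\le C\big(\sqrt d\,\|K\|_{\rm HS}/n+\|\bar w\|_2\sqrt{d/n}\big).$$

**Theorem 1(b).** Let $\psi=(\sqrt{\lambda_j}e_j)_j$. Then $L_K(f,f')=\langle(P_n-P)[f\psi],P[f'\psi]\rangle$ and $\|P[f'\psi]\|=S(f')$. By (T1) and (3), we may take $\Delta_2=0$ and
$$\mathbb E\Delta_1\le C\sqrt{(\operatorname{tr}K+d\lambda_1)/n}.$$
Lemma 2 bounds $M(K)$, since $\sqrt d\,\|K\|_{\rm HS}\le\sqrt{d\lambda_1\operatorname{tr}K}\le d\lambda_1+\operatorname{tr}K$. ∎

**Theorem 2, part 1.** Truncation can only decrease $S$. On $\mathcal F$ it does so by at most $\sqrt{\lambda_{J+1}}$, and
$$\lambda_{J+1}\le\Big(J^{-1}\sum_{j\le J}\lambda_j^2\Big)^{1/2}\le r_\star^2 .$$
It thus suffices to prove (1) for the truncated kernel, which we now call $K$. Lemma 2 gives $\mathbb EM(K)\le Cr_\star^2$.

Split $K=K_1+K_2$, where $K_1$ carries the first $m$ eigenvalues. As in (b), $|L_{K_1}(f,f')|\le\Delta_1S(f')$ with $\mathbb E\Delta_1\le Cr_\star$.

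The class $\mathcal A=\{K_2\theta_f\}$ has radius at most $\lambda_{m+1}$. The vectors $\varphi_i=K_2(G_i,\cdot)$ have norm at most $\kappa\|K\|_{\rm HS}$, and
$$\sum_i(K_2\theta_f)(G_i)^2\le\Big\|\sum_i\varphi_i\otimes\varphi_i\Big\|_{\rm op}Pf^2 .$$
Combining (T2), (T4) and Lemma 1, we obtain
$$\mathbb E\sup|L_{K_2}|\le C\Big(\lambda_{m+1}\sqrt{d/n}+\kappa\sqrt{d\log2n}\,\|K\|_{\rm HS}/n\Big).$$
This is at most $C_\kappa r_\star^2\sqrt{\log2n}$, because $\lambda_{m+1}\le(dn)^{-1/2}\sum_{j\le m}\lambda_j$. ∎

### B.3 Upper bounds in Theorem 3

Take $\mathcal T=[0,1]$ and $\delta=0$, and note that $\mathcal U(h)\le\|\theta_{h-t}\|_1$ for every $t$. For known $\mu$, the claim follows from Corollary 1. Suppose now that $\mu$ is unknown.

If $k\le d/\varepsilon^2$, apply Lemma 1 to $\mathcal A=\{\mathbf 1_A:A\subset[k]\}$, for which $\mathfrak G(\mathcal A)\le C\sqrt{kn}$. The empirical unfairness is then uniformly within $C\sqrt{(d+k)/n}$ of $\mathcal U$, in expectation. So ERM with empirical unfairness at most $\varepsilon/2$ succeeds from $C(d+k)/\varepsilon^2$ observations, as in [2].

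Otherwise, draw a third sample of size $n$, with group counts $N_g$, and use the kernel
$$K(g,g')=\mathbf 1\{g=g'\}\,\frac n{1+N_g}.$$
This operator is multiplication by $\bar w(g)=n\mu_g/(1+N_g)$. The binomial bound $\mathbb E[(N_g+1)^{-1}(N_g+2)^{-1}]\le(n\mu_g)^{-2}$ gives
$$\mathbb E\,\bar w(g)^2\le\min\{2,n^2\mu_g^2\}\le2n\mu_g .$$
Hence $\mathbb E\|\bar w\|_2^2\le2$ and $\mathbb E\|K\|_{\rm HS}^2=\sum_g\mathbb E\,\bar w(g)^2\le2n$. With probability $0.98$, Theorem 1(a) therefore applies with $r^2=C\sqrt{d/n}$, a choice that does not involve $\mu$.

Every mixture with $\mathcal U=0$ is feasible. By Cauchy–Schwarz, the output $\hat f=\hat h-\hat t$ satisfies
$$\mathcal U(\hat h)^2\le\|\theta_{\hat f}\|_1^2\le S(\hat f)^2\sum_g\frac{1+N_g}n\le C\sqrt{\frac dn}\Big(1+\frac kn\Big).$$
Both $\mathcal U(\hat h)$ and the excess risk are at most $\varepsilon$ once $n\ge C(d/\varepsilon^4+d^{1/3}k^{2/3}/\varepsilon^{4/3})$. ∎

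## C Proofs of the lower bounds

We code labels by $V=2Y-1$ and predictors by $F=2h-1$, so that $R(h)=(1-\mathbb E[VF])/2$. Each class below has at most $2^d$ elements, constants included, and so has VC dimension at most $d$. We assume $d\ge C$. It suffices to exhibit a prior on $\mathcal D$ under which every learner fails with probability greater than $0.1$.

### C.1 Two reductions

In the first construction, one unknown feature cancels the disparity of the predictive feature.

**Lemma 3 (Hidden feature).** *Let $(\mu,\theta,N)$ be a random triple consisting of a law on $\mathcal G$, a function with $|\theta|\le1$, and a sample size. Given the triple, draw $N$ independent pairs $(G_i,B_i)$, where $G_i\sim\mu$ and $B_i$ is a sign with conditional mean $\theta(G_i)$. Let $\mathbb P_1$ be the unconditional law of this sample, and let $\mathbb P_0$ be its law when $\theta$ is replaced by $0$. Suppose that $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le d/100$.*

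*Then there are a fixed class $\mathcal H$ and a random $\mathcal D$ with marginal $\mu$ such that some $h^*\in\mathcal H$ has $\theta_{h^*}\equiv1/2$. For every learner given $N$ observations, with probability at least $0.95$, one of the following holds:*

- $R(\hat h)>R(h^*)+1/16$;
- *$\theta_{\hat h}=b+a\theta$ for some constants $b$ and $a\ge1/64$.*

*Proof.* The features are signs $x_{-1},x_0,x_1,\dots,x_{2^{d-1}}$. The class consists of the constants and the majorities $\mathrm{Maj}(x_{-1},x_0,x_j)$, $j\ge1$.

Draw $I$ uniformly from $[2^{d-1}]$, independently of the triple. Let $V$ be a fair sign independent of $G$. Given $(G,V)$, let $X$ have density
$$1+\tfrac12Vx_0+\tfrac14\theta(G)(x_0-x_I)$$
with respect to the uniform law. Let $F_j$ be the mean of $x_jF(x)$ under the uniform law. Then
$$R(h)=\tfrac12-\tfrac14F_0,\qquad\theta_h=\text{const}+\tfrac18(F_0-F_I)\,\theta .$$
The majority $h^*$ with $j=I$ is balanced and has $F_0=F_I=1/2$. Hence $\theta_{h^*}\equiv1/2$ and $R(h^*)=3/8$. An excess risk of at most $1/16$ forces $F_0\ge1/4$. The conclusion thus holds unless $I$ belongs to the list $\{j:F_j\ge1/8\}$, which has at most $64$ elements by Parseval's identity.

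An observation can be simulated from $(G,B)$ and $I$. Set $x_0=V$ with probability $1/2$, $x_0=B$ with probability $1/4$, or $x_I=-B$ with probability $1/4$. Draw all other coordinates uniformly. Under $\mathbb P_0$, the resulting law does not depend on $I$. By data processing, the mutual information between $I$ and the sample is at most $d/100$. Fano's inequality for lists bounds the probability that $I$ is listed by
$$\frac{d/100+\log2}{\log(2^{d-1}/64)}\le0.05.\qquad∎$$

In the second construction, the disparity is cancelled by an unknown mixture.

**Lemma 4 (Hidden mixture).** *Let $\mathcal V$ be a set of at most $2^{d-1}$ functions $\mathcal G\to[-1,1]$, and let $\zeta_\sigma\in\operatorname{conv}\mathcal V$ for $\sigma\in\{\pm1\}^m$. Let $D_j$ be the change in $\zeta_\sigma$ when $\sigma_j$ goes from $-1$ to $+1$. Suppose that $n\|D_j\|_2^2\le1/8$ for all $j$ and $\sigma$. Fix $0<\eta\le1/2$, mean-zero functions $e_1,\dots,e_m$, and probability weights on $[m]$.*

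*Then there are a class $\mathcal H$ and laws $\mathcal D_\sigma$ with marginal $\mu$, each admitting some $h^*\in\overline{\mathcal H}$ with $\theta_{h^*}\equiv1/2$. For uniform $\sigma$ and every learner given $n$ observations, with probability at least $1/4$, one of the following holds:*

- $R(\hat h)>R(h^*)+\eta$;
- *there is a function $a\le1$ with $\mathbb E[1-a(G)]\le5\eta$ such that, for a set of indices $j$ of weight at least $1/8$,*
$$|\langle\theta_{\hat h},e_j\rangle|\ge\tfrac\eta4\,|\langle aD_j,e_j\rangle| .\tag{4}$$

*Proof.* Let $\mathbb E[V\mid G]=\eta\zeta_\sigma(G)$ and $X=(G,V,W)$, where $W$ is independent and uniform on $[-1,1]$. The class consists of the constants, the predictor $F=V$, and the predictors $F=\operatorname{sign}(W-\zeta(G))$ for $\zeta\in\mathcal V$. The latter have conditional mean $-\zeta(G)$. Some mixture $\bar F$ of them therefore has conditional mean $-\zeta_\sigma$. The predictor $F^*=(V+\eta\bar F)/(1+\eta)$ has conditional mean zero and risk at most $\eta$.

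Averaging any predictor $F$ over $W$ gives $a(G)V+b(G)$, where $|a|+|b|\le1$ and $a,b$ depend only on $F$. We have $\mathbb E[VF]\le\mathbb Ea+\eta$. A risk of at most $2\eta$ thus implies $\mathbb E[1-a]\le5\eta$. Moreover,
$$\theta_h=\tfrac12(1+b+\eta a\zeta_\sigma).$$

Fix all signs except $\sigma_j$. For a fixed output, the two possible values of $\langle\theta_h,e_j\rangle$ differ by $\frac\eta2\langle aD_j,e_j\rangle$. So (4) holds for at least one value of $\sigma_j$. The two laws of the sample have divergence at most $n\eta^2\|D_j\|_2^2/(1-\eta^2)\le1/8$, and hence total variation distance at most $1/4$. It follows that (4) has probability at least $3/8$.

The weight of the indices satisfying (4) lies in $[0,1]$ and has mean at least $3/8$. It is therefore at least $1/8$ with probability at least $2/7$. ∎

### C.2 Proof of Theorem 2, part 2

We treat the three terms of $r_\star^2$ separately, and use the construction for the largest one. Since $K\mathbf 1=0$, the $e_j$ have mean zero and the comparators of Lemmas 3 and 4 are feasible. Write $\|\theta\|_K^2=\langle\theta,K\theta\rangle$. The second alternative of Lemma 3 gives $S(\hat h)\ge\|\theta\|_K/64$. Note also that $\kappa\ge1$.

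**The first term.** Take $\theta=\sqrt{d/n}\,e_1/(10\kappa)$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le n\|\theta\|_2^2\le d/100$ and $\|\theta\|_K^2=d\lambda_1/(100\kappa^2n)$. Lemma 3 applies.

**The second term.** Let $q=\lfloor d/2\rfloor$. Partition $[m]$ into $s=\lceil m/q\rceil$ blocks $A_l$ of size at most $q$, so that $\sqrt n\le s\sqrt q\le C\sqrt n$. With $\beta=1/(6\kappa)$, and clipping to $[-1,1]$, put
$$\zeta_\sigma=\frac1s\sum_{l\le s}\operatorname{clip}\Big(\frac\beta{\sqrt q}\sum_{j\in A_l}\sigma_je_j\Big).$$
The clipped functions form a set $\mathcal V$ of size at most $s2^q\le2^{d-1}$, because $d\ge C\log2n$. Let $\Delta=2\beta/(s\sqrt q)$. Then $|D_j|\le\Delta|e_j|$, so $n\|D_j\|_2^2\le1/8$.

Clipping is monotone, so $0\le D_je_j\le\Delta e_j^2$. Equality holds on the right wherever the other terms of the block sum to at most $1/2$ in absolute value. By Chebyshev's inequality, this fails on a set of measure at most $4\beta^2$.

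Take $\eta=1/(20\kappa^2)$. For $a$ as in Lemma 4 and $\lambda_j>0$,
$$\langle aD_j,e_j\rangle\ge\Delta(1-4\beta^2\kappa^2-5\eta\kappa^2)\ge\Delta/2 .$$
With weights proportional to $\lambda_j$, the second alternative of Lemma 4 gives $S(\hat h)^2\ge c_\kappa n^{-1}\sum_{j\le m}\lambda_j$.

**The third term.** Put $\Theta^2=\sum_{j\le J}\lambda_j^2$. We may assume $\Theta^2\ge d\lambda_1^2$, since otherwise the first term is larger. For $j\le J$, let
$$\gamma_j=\frac{\sqrt d}{4\kappa^2n}\cdot\frac{\lambda_j}\Theta,\qquad\zeta=\sum_{j\le J}\sqrt{\gamma_j}\,\xi_je_j .$$
The covariance $\Gamma$ of $\zeta$ satisfies $\Gamma(g,g)\le\kappa^2\sqrt J\,|\gamma|\le1$. With fresh standard Gaussians $W_i$, define
$$B_i=\operatorname{sign}\Big(\zeta(G_i)+\sqrt{2-\Gamma(G_i,G_i)}\,W_i\Big).$$
Let $\theta(g)$ be the mean of $B_i$ given $\zeta$ and $G_i=g$.

Given the $G_i$, the arguments of the signs form a Gaussian vector with covariance $2(\mathrm{Id}+E)\succeq\mathrm{Id}$. The matrix $E$ has zero diagonal and off-diagonal entries $\Gamma(G_i,G_j)/2$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, data processing gives
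$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12\mathbb E\|E\|_{\rm HS}^2\le n^2|\gamma|^2/8\le d/128 .$$

It remains to bound $\|\theta\|_K$ from below. Each argument has variance $2$, so Gaussian regression gives $\mathbb E[\theta(g)\xi_j]=c_0\sqrt{\gamma_j}\,e_j(g)$, where $c_0=\mathbb E|\xi_1|/\sqrt2>1/2$. By Cauchy–Schwarz, $\mathbb E\langle\theta,e_j\rangle^2\ge\gamma_j/4$. Hence
$$\mathbb E\|\theta\|_K^2\ge v:=\tfrac14\sum_j\lambda_j\gamma_j=\frac{\sqrt d\,\Theta}{16\kappa^2n}.$$
The value $\theta(g)$ is a $1$-Lipschitz function of $\zeta(g)$, so $\|\theta\|_K$ is $\sqrt{\lambda_1\gamma_1}$-Lipschitz in $\xi$. By the Gaussian Poincaré inequality, its variance is at most $\lambda_1\gamma_1=4v\lambda_1^2/\Theta^2\le4v/d$. Thus $\|\theta\|_K\ge\sqrt v/2$ with probability at least $1/2$, and Lemma 3 applies. ∎

### C.3 Lower bounds in Theorem 3

The first three constructions use a fixed $\mu$, so they bound both sample complexities. The second alternative of Lemma 3 gives $\mathcal U(\hat h)\ge\|\theta-\langle\theta,\mathbf 1\rangle\|_1/128$. With $\alpha=600\varepsilon$, this exceeds $\varepsilon$ whenever
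$$\|\theta-\langle\theta,\mathbf 1\rangle\|_1\ge\alpha/4 .\tag{5}$$

**The term $d/\varepsilon^2$.** Take two groups of equal mass, with $\theta=\alpha$ on one and $\theta=-\alpha$ on the other. Then (5) holds, and the divergence is at most $n\alpha^2$. Lemma 3 applies when $n\le cd/\varepsilon^2$. This term dominates if $k\le d$, so from now on we assume $k\ge d$.

**The term $\sqrt{dk}/\varepsilon^2$.** Let $\mu$ be uniform, and let the $\theta(g)$ be independent and uniform on $\{\pm\alpha\}$. By Chebyshev's inequality, (5) has probability at least $1/2$. With $\theta'$ an independent copy of $\theta$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\log\mathbb E(1+\langle\theta,\theta'\rangle)^n\le\frac{n^2\alpha^4}{2k}.$$
Lemma 3 applies when $n\le c\sqrt{dk}/\varepsilon^2$.

**The term $\min\{k/\varepsilon^2,d/\varepsilon^4\}$.** Put $\eta=1/160$, $\beta=200\varepsilon/\eta$, $q=\lfloor d/2\rfloor$ and
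$$s=\Big\lfloor\min\Big\{\frac k{2q},\frac1{3\beta^2}\Big\}\Big\rfloor\ge1,\qquad m=qs\asymp\min\{k,d/\varepsilon^2\}.$$

Let $v$ be a vector of $s$ four-wise independent fair signs, supported on at most $(2s)^4$ points. Such a vector is obtained from a random polynomial of degree at most three over a binary field. Let $\mathcal V\subset\{\pm1\}^m$ consist of the vectors $(u_1v,\dots,u_qv)$, where $u\in\{\pm1\}^q$ and $v$ ranges over this support. Then $|\mathcal V|\le2^q(2s)^4\le2^{d-1}$, because $d\ge C\log(1/\varepsilon)$.

For $y=(y_1,\dots,y_q)\in(\mathbb R^s)^q$, Hölder's inequality and the bound $\mathbb E\langle v,y_l\rangle^4\le3|y_l|^4$ give
$$\max_{z\in\mathcal V}\,z\cdot y\ \ge\ \sum_l\mathbb E|\langle v,y_l\rangle|\ \ge\ \sum_l\frac{|y_l|}{\sqrt3}\ \ge\ \frac{\|y\|_{\ell^1}}{\sqrt{3s}}\ \ge\ \beta\|y\|_{\ell^1}.$$
By separation, $\operatorname{conv}\mathcal V$ contains $[-\beta,\beta]^m$.

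Let $\mu$ be uniform on $2m\le k$ groups, labelled $\pm1,\dots,\pm m$. Extend vectors of $\mathbb R^m$ to odd functions on these groups. Take $\zeta_\sigma=\beta\sigma$, $e_j=m(\mathbf 1_j-\mathbf 1_{-j})$ and uniform weights. Then $\|D_j\|_2^2=4\beta^2/m$, so Lemma 4 applies when $n\le m/(32\beta^2)$.

We have $\langle aD_j,e_j\rangle=\beta(a(j)+a(-j))$. By Markov's inequality, this is at least $\beta$ for all but $10\eta m=m/16$ indices. The second alternative of Lemma 4 therefore gives $|\theta_{\hat h}(j)-\theta_{\hat h}(-j)|\ge\eta\beta/2$ for at least $m/16$ indices. Consequently,
$$\mathcal U(\hat h)\ge\frac1{4m}\sum_j|\theta_{\hat h}(j)-\theta_{\hat h}(-j)|\ge\frac{\eta\beta}{128}>\varepsilon .$$

**The term $d^{1/3}k^{2/3}/\varepsilon^{4/3}$, for unknown $\mu$.** If $k\le d/\varepsilon^4$, this term is at most $\sqrt{dk}/\varepsilon^2$, which is already covered. Otherwise, let $n=\lfloor c\,d^{1/3}k^{2/3}\varepsilon^{-4/3}\rfloor$. Then $n\le k/4$, and $n$ exceeds any given constant when $\varepsilon$ is small. Put $q=n/k$ and $\beta=4q\le1$.

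Independently for each group:

- with probability $q$ it is *heavy*, with $\nu_g=1$ and $\theta(g)=0$;
- otherwise it is *light*, with $\nu_g=\beta$ and $\theta(g)$ uniform on $\{\pm\alpha\}$.

Let $\mu=\nu/|\nu|$, and let $N$ be Poisson with mean $|\nu|$. The numbers of positive and negative signs in each group are sufficient statistics, and they are independent across groups. Let $p_1$ and $p_0$ be their laws for one group under $\mathbb P_1$ and $\mathbb P_0$.

For a fair sign $\sigma$, expanding the product shows that
$$\big|\mathbb E(1+\sigma\alpha)^i(1-\sigma\alpha)^j-1\big|\le\alpha^22^{i+j}\,\mathbf 1\{i+j\ge2\}.$$
Using the light component for the difference and the heavy component for the lower bound, we get
$$|p_1-p_0|(i,j)\le\frac{\alpha^2\beta^{i+j}}{i!\,j!}\mathbf 1\{i+j\ge2\},\qquad p_0(i,j)\ge\frac{q\,2^{-i-j}}{e\,i!\,j!}.$$
Therefore, for $c$ small enough,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le k\,\chi^2(p_1\|p_0)\le\frac{ek\alpha^4}q\sum_{l\ge2}\frac{(4\beta^2)^l}{l!}\le C\,\frac{\alpha^4n^3}{k^2}\le\frac d{100}.$$

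By Chebyshev's inequality, there are at most $2n$ heavy groups with probability at least $1-1/n$. On this event the light groups have $\nu$-mass at least $2n$, so $\|\theta\|_1\ge\alpha/2$. Two further applications of Chebyshev's inequality give $N\ge n$ and $|\langle\theta,\mathbf 1\rangle|\le\alpha/4$, except with probability $C/n$. So $N\ge n$ and (5) hold together with probability at least $1/2$.

Given a learner that uses $n$ observations, run it on the first $n$ observations whenever $N\ge n$. By Lemma 3, the event that $N\ge n$ and the learner fails has probability at least $0.45$. Given $\mathcal D$ and $N\ge n$, its input is an i.i.d. sample of size $n$, so for a successful learner this probability would be at most $0.1$. ∎
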